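# Optimal Sample Complexity of Fusion Sliced Wasserstein on the Whole Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion Stereographic Spherical Sliced Wasserstein (FS3W) compares measures on $\mathbb S^d$ along directions learned from data. Its known sample complexity, $\sqrt{d\log n/n}$, requires supports that avoid a neighborhood of the projection pole. We remove this requirement. For every order $p\ge1$ and every profile of mass near the pole, we determine the worst-case sampling error, uniformly over directions, up to constants depending only on $p$. We also prove that fully trained FS3W is minimax optimal over moment classes and over bounded spherical densities. For bounded densities, the optimal rate is $n^{-1/2}$ if $d>2p$, $n^{-1/2}\log n$ if $d=2p$, and $n^{-(1-p/d)}$ if $p<d<2p$. The results apply equally to the Euclidean max-sliced cost, for which they give the exact minimax rate at every moment order above $p$, including the critical order $2p$.

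## 1 Introduction

Spherical data arise as locations on the Earth [Mathieu and Nickel, 2020] and as normalized neural representations [Wang and Isola, 2020]. Sliced optimal transport compares their distributions through one-dimensional problems, obtained from great circles [Bonet *et al.*, 2023] or from stereographic projection [Tran *et al.*, 2024]. FS3W [Zhang *et al.*, n.d.] takes the second route and trains a network to choose the directions. Its main statistical guarantee, Proposition 3 of that paper, bounds the two-sample error of the $p$-th power by $2C_{p,R}\sqrt{(d+1)\log(n+1)/n}$ for supports of diameter $R$.

Learned directions call for bounds that are uniform in the direction, as in the theory of the max-sliced distance [Deshpande *et al.*, 2019; Nietert *et al.*, 2022]. For bounded supports, dimension-free bounds are known [Boedihardjo, 2025; Nguyen, 2026]. Boedihardjo also treats unbounded measures with more than two moments when $p=1$. For general $p$ and $\alpha>2p$ moments, [Han *et al.*, 2024] bound the one-sample max-sliced cost by a multiple of $(\log n)^{p/\alpha+1/2}\sqrt{d/n}$. Sharp one-sample bounds for isotropic measures and $p=2$ appear in [Bartl and Mendelson, 2025].

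For two samples and uniformly averaged directions, [Tran, 2026] sharpens [Manole *et al.*, 2022] and finds the minimax rates at moment orders $\alpha\ne2p$. At $\alpha=2p$, that work finds the plug-in rate and leaves a gap of $(\log n)^{1/4}$ in the minimax rate.

These results leave out the usual setting of FS3W. Stereographic projection gives polynomial tails even to the uniform measure. Bounds for a fixed direction do not cover a direction chosen from the data. Moreover, a one-sample cost of order $n^{-1/2}$ yields only $n^{-1/(2p)}$ for the two-sample error through the triangle inequality. Our contributions address these three difficulties together:

- We prove a dimension-free two-sample bound, uniform over directions, for every tail profile. We show that it is attained for every profile, dimension and sample size.
- We prove matching lower bounds against all estimators for moment classes and bounded densities, including the critical logarithms.
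- We bound the error of rotation-averaged FS3W for $d>p$ without any assumption on the measures.

## 2 Background

**Stereographic Projection.** Let $\phi(s)=2(s_1,\dots,s_d)/(1-s_{d+1})$. We identify a measure on $\mathbb S^d$ that has no atom at the north pole with its image in $\mathbb R^d$. The uniform measure becomes a density proportional to $(4+\|x\|^2)^{-d}$, and the southern hemisphere becomes the ball of radius $2$.

**Projected Wasserstein Cost.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mu_\theta$ be the law of $\langle X,\theta\rangle$ for $X\sim\mu$. Put
$$D_\theta(\mu,\nu)=W_p^p(\mu_\theta,\nu_\theta).$$
On the line, the monotone coupling is optimal, and $W_p$ is the $L^p$ distance between quantile functions [Bobkov and Ledoux, 2019].

**FS3W.** For a probability measure $\rho$ on $\mathbb S^{d-1}$ and a measurable map $a:\mathbb S^{d-1}\to\mathbb B$, put
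$$F(\mu,\nu;a)=\int D_{a(\theta)}(\mu,\nu)\,d\rho(\theta),\qquad F_*(\mu,\nu)=\max_{\theta\in\mathbb B}D_\theta(\mu,\nu).$$
The $p$-th power of FS3W is obtained with uniform $\rho$ and $a=a_\psi(\mu,\nu,\cdot)$, where $a_\psi$ is the fusion network with normalized output. Training maximizes over $\psi$. If the network can represent constant maps, the fully trained value is the max-sliced cost $F_*$.

Throughout, $p\ge1$, and $\hat\mu_n,\hat\nu_n$ are the empirical measures of two independent i.i.d. samples of size $n$.

## 3 Method

We replace the diameter of the support by a function that records how much mass lies near the pole.

**Definition 1 (Pole envelope).** *An envelope is a nonincreasing function $Q:(0,1)\to[0,\infty)$ with $\int_0^1Q^p<\infty$. The class $\mathcal P(Q)$ consists of the measures with $\mu(\|x\|>Q(u))\le u$ for all $u$. We set*
$$\Psi_n(Q)=\int_0^1Q(u)^p\min\{1,(nu)^{-1/2}\}\,du .$$

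Any two measures with finite $p$-th moments in $\mathbb R^d$ have a common envelope, namely the larger of the upper quantile functions of $\|x\|$.

**Definition 2 (Uniform slicing error).**
$$\Delta_n=\sup_{\theta\in\mathbb B}\big|D_\theta(\hat\mu_n,\hat\nu_n)-D_\theta(\mu,\nu)\big|.$$

**Proposition 1 (Sample complexity).** *There are $c_p,C_p>0$, depending only on $p$, such that for all $d,n\ge1$, every envelope $Q$ and all $\mu,\nu\in\mathcal P(Q)$,*
$$\mathbb E\Delta_n\le C_p\Psi_n(Q).\tag{1}$$
*Conversely, for every $d$ and $Q$ there are $\mu,\nu\in\mathcal P(Q)$ such that, for all $n$,*
$$\mathbb E\Delta_n\ge\mathbb E\big|F_*(\hat\mu_n,\hat\nu_n)-F_*(\mu,\nu)\big|\ge c_p\Psi_n(Q).\tag{2}$$

Proposition 1 is our main result. It shows that trained FS3W converges at rate $n^{-1/2}$ on $\mathcal P(Q)$ if and only if $\int_0^1Q(u)^pu^{-1/2}du<\infty$. For a joint support of diameter $R$ in $\mathbb R^d$, a translation gives $Q\equiv R$ and recovers the known order $R^p/\sqrt n$. Taking $\nu=\mu$ and using convexity of $D_\theta$ shows that (1) also bounds $\mathbb EF_*(\hat\mu_n,\mu)$. This removes both $\sqrt d$ and the logarithms from [Han *et al.*, 2024, Theorem 3.5]. All proofs are in Supplementary Material Section A.

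**Proposition 2 (Learned directions).** *Let $\mu,\nu\in\mathcal P(Q)$, and let the map $\hat a$ depend on the samples in any measurable way.*

*(i) $\mathbb E|F(\hat\mu_n,\hat\nu_n;\hat a)-F(\mu,\nu;\hat a)|\le C_p\Psi_n(Q)$.*

*(ii) For every nonempty family $\mathcal A$ of maps,*
$$\mathbb E\Big|\sup_{a\in\mathcal A}F(\hat\mu_n,\hat\nu_n;a)-\sup_{a\in\mathcal A}F(\mu,\nu;a)\Big|\le C_p\Psi_n(Q).$$

*(iii) For every map $a$,*
$$\mathbb E|F(\hat\mu_n,\hat\nu_n;\hat a)-F(\mu,\nu;a)|\le C_p\Psi_n(Q)+p2^p\|Q\|_p^p\,\mathbb E\int\|\hat a-a\|\,d\rho .$$

Parts (i) and (ii) need no regularity of the network. Part (iii) covers a fixed network that is evaluated separately on the empirical and the population measures.

In that last reading some stability term is necessary, and Lipschitz continuity in $\theta$ cannot replace it. To see this, let $\mu$ be uniform on the segment $[e_1,2e_1]$ and let $\nu=\delta_0$. Let the mechanism return $e_1$ when both inputs have finite support, and $e_2$ otherwise. The error is then at least $1$ for every $n$.

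We next ask whether another estimator could do better. Define
$$\mathfrak R_n(\mathcal P)=\inf_{\hat F}\sup_{\mu,\nu\in\mathcal P}\mathbb E|\hat F-F_*(\mu,\nu)|,$$
where $\hat F$ ranges over all estimators based on the two samples. Let $\mathcal M_\alpha=\{\mu:\int\|x\|^\alpha d\mu\le1\}$. Let $\mathcal D_M$ be the class of measures with density at most $M$ relative to the uniform probability on $\mathbb S^d$.

**Proposition 3 (Minimax rates).** *Let $d,n\ge2$. For $\alpha>p$, with constants depending only on $p$ and $\alpha$,*
$$\mathfrak R_n(\mathcal M_\alpha)\asymp\begin{cases}n^{-1/2},&\alpha>2p,\\ \sqrt{\log n/n},&\alpha=2p,\\ n^{-(1-p/\alpha)},&\alpha<2p.\end{cases}\tag{3}$$
*For $d>p$ and $M\ge2$, with constants depending only on $p,d,M$,*
$$\mathfrak R_n(\mathcal D_M)\asymp\begin{cases}n^{-1/2},&d>2p,\\ (\log n)/\sqrt n,&d=2p,\\ n^{-(1-p/d)},&d<2p.\end{cases}\tag{4}$$
*The estimator $F_*(\hat\mu_n,\hat\nu_n)$ attains all these rates. For $d>2p$, its risk on $\mathcal D_M$ is at most $C_p4^pM^{p/d}\frac{2d}{d-2p}\,n^{-1/2}$.*

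For example, the optimal rate for bounded densities on the Earth with $p=1$ is $(\log n)/\sqrt n$. Hence no estimator extends the rate $\sqrt{\log n/n}$ to the whole sphere. In high dimension, the risk is a dimension-free multiple of $n^{-1/2}$ even if $M$ grows exponentially in $d$. The condition $d>p$ is needed because otherwise the uniform measure has infinite $p$-th moment.

**Proposition 4 (Rotation averaging).** *Let $d>p$, and let $\mu,\nu$ be arbitrary probability measures on $\mathbb S^d$. Let $\Delta_n^O$ be the uniform slicing error after the sphere is rotated by $O$. Then, for Haar probability measure $dO$,*
$$\mathbb E\int\Delta_n^O\,dO\le2C_p\Psi_n(Q_d),\qquad Q_d(u)=4u^{-1/d}.$$

Thus rotation-invariant FS3W obeys the upper bounds in (4), in the sense of Proposition 2(i) and (ii), even for singular measures.

## 4 Implementation Details

In practice, $\rho$ is the empirical measure of $L$ prior directions and training stops after finitely many steps. The proof of Proposition 2 is pointwise in $\rho$, so its bounds hold for every $L$. If training comes within $\epsilon$ of the empirical supremum over $\mathcal A$, the computed value is within $\Delta_n+\epsilon$ of the population supremum. The algorithm needs neither truncation nor knowledge of $Q$.

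## 5 Conclusion

The integral $\Psi_n(Q)$ determines the worst-case sampling error of trained FS3W for every tail profile and every dimension. For moment classes and bounded spherical densities in dimension at least two, no other estimator has a better rate. We do not claim minimax optimality for every irregular envelope. Our critical lower bound uses the maximization over directions, so it does not answer the question of [Tran, 2026] about uniformly averaged slices.

# Supplementary Material

## A Proofs

Auxiliary notation is local to each subsection. The letter $C$ denotes an absolute constant, and $\varepsilon_i$ are independent uniform signs. The suprema in Lemma 2 are taken under Borel constraints on a Polish parameter space, so they are universally measurable.

### A.1 A localized contraction inequality

Extreme quantiles depend on few observations, but the direction decides which ones. The next lemma shows that this choice costs only a logarithm of the *fraction* of observations involved.

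**Lemma 1.** *Let $x_1,\dots,x_m\in r\mathbb B$ and $k\ge1$. Let $V$ be the set of vectors $(f(\langle x_i,\theta\rangle))_{i\le m}$ with at most $k$ nonzero entries, where $\theta\in\mathbb B$ and $f:[-r,r]\to[-2r,2r]$ is 1-Lipschitz. Then*
$$\mathbb E\sup_{v\in V}\Big|\sum_i\varepsilon_iv_i\Big|\le Cr\sqrt k\,\log^3(8+m/k).$$

Without the sparsity constraint, a bound of order $r\sqrt m$ follows from [Boedihardjo, 2025], who also chains over $f$ and $\theta$ jointly. Our proof uses the block decomposition of ellipsoids [Talagrand, 2014] and the Gaussian shift proof of the dual Sudakov inequality [Ledoux and Talagrand, 1991].

We need the generic chaining bound [Talagrand, 2014] in the following form. If $V_s\subset\mathbb R^m$ and $\log|V_s|\le K2^s$ for all $s\ge0$, where $K\ge1$, then
$$\mathbb E\sup_{v\in V}\Big|\sum_i\varepsilon_iv_i\Big|\le C\sqrt K\,\sup_{v\in V}\Big(\|v\|+\sum_{s\ge0}2^{s/2}\operatorname{dist}(v,V_s)\Big).\tag{5}$$

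*Proof.* Scale to $r=1$ and put $\Lambda=\lceil\log_2(2+m/k)\rceil$, so that $2^{-\Lambda}m\le k$.

**Step 1: blocks.** Let $Ay=(\langle x_i,y\rangle)_{i\le m}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A$. For $b\ge0$ with $2^b\le d$, let $E_b$ be the span of the eigenvectors with indices in $[2^b,2^{b+1})$. Let $P_b$ be the projection onto $E_b$. Put $\omega_b^2=2^b\lambda_{2^b}$ and $\ell_{ib}=\|P_bx_i\|$. Then
$$\sum_b\omega_b^2\le2m,\qquad\sum_b\ell_{ib}^2\le1,\qquad\sum_i\ell_{ib}^2\le\omega_b^2,$$
and $\|Ay\|\le2^{-b/2}\omega_b\|y\|$ for $y\in E_b$.

**Step 2: nets.** For each $s\ge0$ we construct $N_{b,s}\subset E_b$ with the following property. Every $y\in E_b\cap\mathbb B$ has an approximant $y'\in N_{b,s}$ such that $A(y-y')=2^{-s/2}(z+z')$, where
$$|z_i|\le4\sqrt\Lambda\,\ell_{ib}\mathbf 1_{\{s<b\le s+\Lambda\}},\qquad\|z'\|\le\gamma_{b-s}2^{-\Lambda/2}\omega_b,\tag{6}$$
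and $\sum_{j\in\mathbb Z}\gamma_j\le C\Lambda$.

If $b>s+\Lambda$, take $N_{b,s}=\{0\}$ and $\gamma_{b-s}=2^{-(b-s-\Lambda)/2}$.

If $b\le s$, take a Euclidean net of radius $2^{-(s-b)-\Lambda}$ and $\gamma_{b-s}=2^{-(s-b)/2}$. The volume bound gives $\log|N_{b,s}|\le C2^b(s-b+\Lambda)$.

If $s<b\le s+\Lambda$, consider the symmetric convex set
$$H=\Big\{y\in E_b:\sum_i\big(|\langle x_i,y\rangle|-2\sqrt\Lambda\,\ell_{ib}\big)_+^2\le2^{-\Lambda}\omega_b^2\Big\}.$$
A standard normal variable $g$ satisfies $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. By Markov's inequality, $H$ has standard Gaussian measure at least $1-2^\Lambda e^{-2\Lambda}\ge1/2$ in $E_b$. By symmetry, each translate $2^{s/2}y+H$ with $\|y\|\le1$ has measure at least $\frac12e^{-2^s/2}$.

Let $N_{b,s}\subset E_b\cap\mathbb B$ be a maximal set whose translates are disjoint. Then $|N_{b,s}|\le2e^{2^s/2}$. By maximality, every $y$ has an approximant with $2^{s/2}(y-y')\in2H$. This gives (6) with $\gamma_{b-s}=2$.

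**Step 3: thresholded approximants.** Fix $v\in V$, generated by $f$ and $\theta$. Let $t_b$ be the smallest of $1,\frac12,\dots,2^{-b}$ that is at least $\|P_b\theta\|$. Since $t_b\le2\|P_b\theta\|+2^{-b}$, we have $\sum_bt_b^2\le C$. Let $y_{b,s}\in N_{b,s}$ approximate $P_b\theta/t_b$, and put $\theta_s=\sum_bt_by_{b,s}$.

The admissible functions $f$ have a uniform $2^{-s}$-net of log-cardinality at most $C2^s$. Choose $f_s$ from this net within $2^{-s}$ of $f$, and extend both functions by their endpoint values outside $[-1,1]$. By (6),
$$|f_s(\langle x_i,\theta_s\rangle)-v_i|\le\delta_{i,s}+|\zeta_{i,s}|,$$
where
$$\delta_{i,s}=2^{-s}+4\sqrt\Lambda\,2^{-s/2}\sum_{s<b\le s+\Lambda}t_b\ell_{ib},\qquad\|\zeta_{\cdot,s}\|\le2^{-(s+\Lambda)/2}\sum_b\gamma_{b-s}t_b\omega_b .$$
Define $v^{(s)}_i$ by applying $x\mapsto\operatorname{sign}(x)(|x|-\delta_{i,s})_+$ to $f_s(\langle x_i,\theta_s\rangle)$. If $S$ is the support of $v$, then
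$$|v_i^{(s)}-v_i|\le2\delta_{i,s}\mathbf 1_{\{i\in S\}}+|\zeta_{i,s}|.$$
Put $\tau_b^2=\sum_{i\in S}\ell_{ib}^2$, so that $\sum_b\tau_b^2\le k$. Summing over $s$ and applying Cauchy–Schwarz,
$$\sum_s2^{s/2}\|v-v^{(s)}\|\le C\Big(\sqrt k+\Lambda^{3/2}\sum_bt_b\tau_b+\Lambda2^{-\Lambda/2}\sum_bt_b\omega_b\Big)\le C\Lambda^{3/2}\sqrt k .$$

The vector $v^{(s)}$ is determined by $f_s$ and $(t_b,y_{b,s})_{b\le s+\Lambda}$. The logarithm of its number of possible values is therefore at most
$$C2^s+\sum_{b\le s+\Lambda}\big(\log(b+1)+\log|N_{b,s}|\big)\le C\Lambda^22^s .$$
Since $\|v\|\le2\sqrt k$, inequality (5) gives the bound $C\Lambda^{5/2}\sqrt k$. ∎

**Lemma 2.** *Let $P_n$ be the empirical measure of $n$ independent copies of a pair $(X,U)\sim P$. Let $E$ be an event with $P(E)\le u$ on which $\|X\|\le r$. Consider the functions $h=\mathbf 1_Ef(\langle X,\theta\rangle)$, with $f$ and $\theta$ as in Lemma 1. Then*
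$$\mathbb E\sup_h|(P_n-P)h|\le Cr\sqrt{u/n}.$$
*If $v\ge1/n$ and the supremum is restricted to those $h$ with both $P(h\ne0)\le v$ and $P_n(h\ne0)\le v$, its expectation is at most $Cr\sqrt{v/n}\,\log^3(8+u/v)$.*

*Proof.* Let $m$ be the number of sample points in $E$, so $\mathbb Em\le nu$. The first claim follows from symmetrization and Lemma 1 with $k=m$.

For the second, fix the sample and an admissible $h$. Let $P_n'$ come from an independent sample. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both
$$P_n'(h\ne0)\le4v\qquad\text{and}\qquad|(P_n'-P)h|\le4r\sqrt{v/n}.$$
Hence $|(P_n-P)h|\le4r\sqrt{v/n}+2\mathbb E'Z$. Here $Z$ is the supremum of $|(P_n-P_n')h|$ over those $h$ that are nonzero at no more than $5nv$ of the $2n$ points.

This constraint is unchanged when corresponding points of the two samples are exchanged. We may therefore insert random signs and split the sum in two. Lemma 1, applied conditionally with $k=5nv$, gives
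$$\mathbb EZ\le Cr\sqrt{v/n}\;\mathbb E\log^3\big(8+m/(5nv)\big).$$
The function $\log^3(8+x)$ is concave on $[0,\infty)$, so Jensen's inequality finishes the proof. ∎

### A.2 Proof of Proposition 1

Here $\lesssim$ hides constants depending only on $p$. Step 1 adapts the weighted quantile reduction used for a fixed direction in [Manole *et al.*, 2022; Tran, 2026]. The decomposition into shells is in the spirit of [Fournier and Guillin, 2015].

Put $J=\lfloor\log_2n\rfloor$ and, for $0\le j\le J$,
$$u_j=2^{-j},\qquad r_j=Q(u_j/4),\qquad\beta_j=r_j^p\sqrt{u_j/n}.$$
The interval $[u_j/8,u_j/4]$ contributes at least $\beta_j/8$ to $\Psi_n(Q)$, and $1/n\le u_J<2/n$. Thus
$$\sum_{j\le J}\beta_j+u_Jr_J^p+\int_0^{u_J}Q^p\lesssim\Psi_n(Q).\tag{7}$$
Let $q=r_j$ on $(u_{j+1},u_j]$ for $j<J$, and let $q=r_J$ on $(0,u_J]$. Then $q$ is nonincreasing and $q(u)\ge Q(\max\{u,1/n\}/2)$.

By the distributional transform, we may attach uniform variables $U_i$ to the sample $X_i\sim\mu$ so that the pairs are i.i.d. and $\|X_i\|\le Q(U_i)$. Attach variables $U_i'$ to the second sample in the same way.

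**Step 1: reduction to a weighted quantile error.** Fix $\theta$. Let $T(t)=\mu_\theta((t,\infty))$ and $A(u)=\inf\{t:T(t)\le u\}$. Define $\hat T,\hat A$ in the same way from $\hat\mu_n$, and the quantile functions $B,\hat B$ from $\nu,\hat\nu_n$. Then $D_\theta(\mu,\nu)=\int_0^1|A-B|^p$. Replacing $\theta$ by $-\theta$ exchanges the two halves of $(0,1)$, so it suffices to treat $u<1/2$.

For $u\in((l-1)/n,l/n)$, let
$$H(u)=\max\{Q(u),Q(U_{(l)}),Q(U'_{(l)})\},$$
where $U_{(1)}\le\dots\le U_{(n)}$ are the order statistics. Each of the four measures gives mass at most $u$ to $\{\|x\|>H(u)\}$. Hence, for $u<1/2$, all four quantiles lie in $[-H(u),H(u)]$, and
$$\big||\hat A-\hat B|^p-|A-B|^p\big|\le p(2q)^{p-1}\big(|\hat A-A|+|\hat B-B|\big)+(2H)^p\mathbf 1_{\{H>q\}}.$$

The last term does not depend on $\theta$. The inequality $Q(u)>q(u)$ forces $u<1/n$, and $Q(U_{(l)})>q(u)$ forces $U_{(l)}<l/(2n)$. Given $U_1=u$, the rank of $U_1$ is $1+\operatorname{Bin}(n-1,u)$. Therefore
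$$\mathbb E\int_0^1H^p\mathbf 1_{\{H>q\}}\le\int_0^{1/n}Q^p+2\int_0^1Q(u)^p\,\mathbb P\big(1+\operatorname{Bin}(n-1,u)>2nu\big)\,du .$$
By Chebyshev's inequality the probability is at most $\min\{1,4/(nu)\}$, so the right side is $\lesssim\Psi_n(Q)$. The two samples play the same role, and it remains to prove
$$\mathbb E\sup_\theta\int_0^1q^{p-1}|\hat A-A|\,du\lesssim\Psi_n(Q).\tag{8}$$

**Step 2: localized test functions.** The function $G(x)=\int_0^xq^{p-1}$ is concave and vanishes at $0$. Hence $G(y)-G(x)\le(y-x)G(y)/y$ for $0\le x<y$.

Put $\bar T=\max\{T,\hat T\}$ and partition $\mathbb R$ into the intervals
$$I_j=\{u_{j+1}<\bar T\le u_j\}\quad(j<J),\qquad I_J=\{\bar T\le u_J\}.$$
The weights $w_j=2G(u_j)/u_j$ are nondecreasing in $j$ and satisfy
$$w_j\le2\sum_{i=j}^J2^{j-i}r_i^{p-1}.\tag{9}$$
On $I_j$ we have $|G(\hat T)-G(T)|\le w_j|\hat T-T|$. Since $A(u)>t$ if and only if $u<T(t)$, Fubini's theorem gives
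$$\int_0^1q^{p-1}|\hat A-A|\,du=\int_{\mathbb R}|G(\hat T)-G(T)|\,dt\le(P_n-P)f(\langle X,\theta\rangle),$$
where
$$f=\sum_{j\le J}w_jf_j,\qquad f_j(y)=\int_{-r_0}^y\mathbf 1_{I_j}\operatorname{sign}(\hat T-T)\,dt .$$
These functions have the following properties.

- Each $f_j$ is 1-Lipschitz, each partial sum $\sum_{j\le l}w_jf_j$ is $w_l$-Lipschitz, and all of them vanish at $-r_0$.
- For $j\ge1$, the set $\{f_j\ne0\}$ has mass at most $u_j$ under both $\mu_\theta$ and $(\hat\mu_n)_\theta$.

For the second property, note that $T\ge3/4$ on $(-\infty,-r_0)$. Hence $t_j=\inf\{t:\bar T(t)\le u_j\}\ge-r_0$, and $f_j$ vanishes on $(-\infty,t_j]$. Right continuity gives $\bar T(t_j)\le u_j$.

**Step 3: summation over shells.** Split $(P_n-P)f(\langle X,\theta\rangle)$ according to the events $E_l=\{u_{l+1}<U\le u_l\}$ for $l<J$, and $E_J=\{U\le u_J\}$.

On $E_J$,
$$|f(\langle X,\theta\rangle)|\le2r_J^{p-1}(Q(U)+r_0)\lesssim r_J^p+Q(U)^p .$$
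By (7), the expected supremum of this part is $\lesssim\Psi_n(Q)$.

On $E_l$ with $l<J$ we have $\|X\|\le r_l$, and $r_0\le r_l$. Apply the first part of Lemma 2 to $\sum_{j\le l}w_jf_j$, scaled by $w_l$. Apply the second part to each $f_j$ with $j>l$, taking $u=u_l$ and $v=u_j$. By (9), the expected supremum of these parts is
$$\lesssim\sum_{l\le j\le J}(1+j-l)^3\,r_lw_j\sqrt{u_j/n}\;\lesssim\sum_{l\le j\le i\le J}(1+j-l)^3\,2^{-\frac{j-l}{2p}}\,2^{-\frac{i-j}{2}}\,\beta_l^{1/p}\beta_i^{1-1/p}.$$
The second inequality substitutes $r_j^p=\beta_j2^{j/2}\sqrt n$. Now use $\beta_l^{1/p}\beta_i^{1-1/p}\le\beta_l+\beta_i$ and sum over the differences $j-l$ and $i-j$. The result is $\lesssim\sum_j\beta_j$. With (7), this proves (8) and hence (1).

**Step 4: the converse.** Let $Y(u)$ be $Q(u)$ rounded down to an integer power of $2$, with $Y=0$ where $Q=0$. Put
$$\mu=\nu=\tfrac12\delta_0+\tfrac12\operatorname{Law}(Y(U)e_1)\in\mathcal P(Q).$$
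Any $x,y\in\{0\}\cup2^{\mathbb Z}$ satisfy $|x-y|^p\ge2^{-p}|x^p-y^p|$. Let $S(z)=\mu(\|x\|^p>z)\le1/2$, and let $\hat S,\hat S'$ be its empirical versions in the two samples. Then
$$F_*(\hat\mu_n,\hat\nu_n)\ge2^{-p}\int_0^\infty|\hat S-\hat S'|\,dz .$$

For fixed $z$, the variable $\xi=n(\hat S-\hat S')$ has variance $v=2nS(1-S)\ge nS$ and fourth moment at most $v+3v^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\frac12\min\{v,\sqrt v\}$. Define
$$g_n(s)=\int_0^s\min\{1,(nu)^{-1/2}\}\,du\le2\min\{s,\sqrt{s/n}\}.$$
Then $\mathbb E|\hat S-\hat S'|\gtrsim g_n(2S)$, and
$$\int_0^\infty g_n(2S(z))\,dz=\Psi_n(Y)\ge2^{-p}\Psi_n(Q).$$
Since $F_*(\mu,\nu)=0$, this proves (2). ∎

### A.3 Proof of Proposition 2

The differences in (i) and (ii) are at most $\Delta_n$ for every sample. For (iii), we have $W_p(\mu_\theta,\mu_{\theta'})\le\|Q\|_p\|\theta-\theta'\|$, the same bound for $\nu$, and $W_p(\mu_\theta,\nu_\theta)\le2\|Q\|_p$. Hence
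$$|D_\theta(\mu,\nu)-D_{\theta'}(\mu,\nu)|\le p2^p\|Q\|_p^p\|\theta-\theta'\|.$$
Combine this with (i). ∎

### A.4 Proof of Proposition 3

**Upper bounds.** Two measures in $\mathcal M_\alpha$ have a common envelope with $\int Q^\alpha\le2$. Hölder's inequality gives
$$\Psi_n(Q)\le2^{p/\alpha}\big\|\min\{1,(nu)^{-1/2}\}\big\|_{L^{\alpha/(\alpha-p)}(0,1)},$$
which has the order stated in (3).

For $t\ge2$, the set $\{\|\phi\|>t\}$ is a cap of angle $\vartheta\le\pi/2$, with $\sin\vartheta=4t/(4+t^2)\le4/t$. Its uniform measure is at most $\sin^d\vartheta\le(4/t)^d$. Thus $Q(u)=4(M/u)^{1/d}$ is an envelope for $\mathcal D_M$. Integrating it gives the upper bounds in (4) and the explicit bound for $d>2p$.

**Noncritical lower bounds.** We use Le Cam's method [Tsybakov, 2009]. If two single-observation laws have $\chi^2$-divergence $O(1/n)$, or total variation distance at most $1/(2n)$, then the risk is at least a constant times the difference of the target values.

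For $\mathcal M_\alpha$, take $\nu=\delta_0$ and $\mu_t=(1-t)\delta_0+t\delta_{Re_1}$, so that $F_*=tR^p$. The choice $R=1$ and $t\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$ gives $n^{-1/2}$. The choice $R=n^{1/\alpha}$ and $t\in\{0,\frac1{2n}\}$ gives $n^{-(1-p/\alpha)}$.

For $\mathcal D_2$, let $\nu$ be uniform on the southern hemisphere. Let $\gamma$ be uniform on the Euclidean ball with center $2Re_1$ and radius $R\ge4$. Then $\mu_t=(1-t)\nu+t\gamma$ lies in $\mathcal D_2$ for $t\le c_dR^{-d}$. The function $h(t)=F_*(\mu_t,\nu)$ is convex, with $h(0)=0$ and $h(t)\ge t(R-2)^p$. Hence
$$h(t')-h(t)\ge(t'-t)(R-2)^p\qquad(t'>t).$$
Taking $R=4$, a small fixed $t$, and $t'-t\asymp n^{-1/2}$ gives $n^{-1/2}$. Taking $R=4n^{1/d}$, $t=0$ and $t'\asymp1/n$ gives $n^{-(1-p/d)}$.

**Critical lower bounds.** The bound $n^{-1/2}$ handles bounded $n$, so let $n$ be large. We hide a sign vector $b$ in $\mu$ and arrange for $F_*$ to detect whether $b$ belongs to a given code. A random code makes this undetectable from samples, by the soft-covering idea of [Wyner, 1975].

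Let $J=\lfloor c_0\log n\rfloor$, where $c_0$ is small and depends only on $p$. For a small $c_1=c_1(p)$, set $\epsilon=c_1/J$ for the class $\mathcal M_{2p}$, and $\epsilon=c_1$ for the class $\mathcal D_2$ with $d=2p$. Put
$$r_j=4^j,\qquad\eta=\tfrac18\sqrt{\epsilon/n},\qquad\kappa=J\eta,$$
$$N=\lceil e^{J/16}\rceil,\qquad S=4^{J+1},\qquad H=\lceil24p\rceil(NS)^2 .$$
In both cases $\kappa$ has the order of the claimed rate, and $H\lesssim_pe^{3J}$. Fix codewords $s^1,\dots,s^N\in\{\pm1\}^J$, to be chosen in Step 4.

**Step 1: an atomic construction.** We work in the plane spanned by $e_1,e_2$. An *arrow* of mass $m$ from $x$ to $y$ adds $m\delta_x$ to $\mu$ and $m\delta_y$ to $\nu$. For $b\in\{\pm1\}^J$, build $\mu_b$ and $\nu$ from four parts.

- *Signal.* For $1\le j\le J$, give $\nu$ mass $\epsilon r_j^{-2p}$ at each of $(r_j,0)$ and $(2r_j,0)$. Give $\mu_b$ the masses $\epsilon r_j^{-2p}+b_j\eta r_j^{-p}$ and $\epsilon r_j^{-2p}-b_j\eta r_j^{-p}$ at these two points. This amounts to common mass plus an arrow of mass $\eta r_j^{-p}$, oriented by $b_j$.
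- *Code.* For $1\le k\le N$ and $1\le j\le J$, place an arrow of mass $\eta r_j^{-p}$ from $(kS+r_j,H)$ to $(kS+2r_j,H)$. Reverse it if $s^k_j=-1$.
- *Anchor.* Place an arrow of mass $\kappa$ from $(3H+1,0)$ to $(3H,0)$.
- *Comb.* For each integer $z\in[-H,H]$ other than $S,2S,\dots,NS$, place an arrow of mass $\kappa$ from $(3H+z,H)$ to $(3H+z+1,H)$.

Put the remaining mass of both measures at the origin. The measure $\nu$ does not depend on $b$.

The *nominal coupling* follows the arrows and leaves common mass in place. Its cost is
$$B=\kappa+N\kappa+\kappa+(2H+1-N)\kappa=(2H+3)\kappa\le3H\kappa .$$
The code, anchor and comb lie within distance $6H$ of the origin and have total mass at most $B$. For small $c_0$ and large $n$, all masses are therefore nonnegative, and the $2p$-th moments are at most
$$2^{2p+1}\epsilon J+3H\kappa(6H)^{2p}=2^{2p+1}\epsilon J+o(1).$$
So the measures belong to $\mathcal M_{2p}$ when $\epsilon=c_1/J$.

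**Step 2: the value detects the code.** We claim that
$$F_*(\mu_b,\nu)\ge B-\kappa/16\quad\text{if $b$ is a codeword},\tag{10}$$
$$F_*(\mu_b,\nu)\le B-\kappa/4\quad\text{if $b$ differs from every codeword in at least $J/4$ places}.\tag{11}$$

For $\theta\in\mathbb B$ with $\theta_1\ne0$, write $(\theta_1,\theta_2)=c\,(1,-u/H)$, so that $|c|\le(1+u^2/H^2)^{-1/2}$. Projection sends $(y,0)$ to $cy$ and $(y,H)$ to $c(y-u)$. It thus shifts the code and the comb by $u$, and the nominal coupling costs $|c|^pB$.

For (10), let $b=s^k$, $u=kS$ and $c=(1+u^2/H^2)^{-1/2}$. The arrows of the $k$-th codeword now coincide with the signal arrows and have the same orientations. The anchor falls exactly into a gap of the comb. All other pairs of arrows span intervals with disjoint interiors, and no common mass lies in the interior of an arrow. The projected nominal coupling is therefore monotone, hence optimal. Its cost is
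$$c^pB\ge B-\tfrac p2(NS/H)^2\cdot3H\kappa\ge B-\kappa/16 .$$

For (11), we exhibit a cheap coupling in every direction.

1. Suppose $\theta_1=0$ or $|u|>H$. The nominal coupling costs at most $B/\sqrt2\le B-\kappa/2$.
2. Suppose $|u|\le H$ and $|u-kS|>1/4$ for all $1\le k\le N$. Then some comb index $z$ satisfies $|z-u|\le3/4$. Exchange the targets of this arrow and the anchor. Before multiplication by $|c|^p\le1$, their cost drops from $2\kappa$ to $2\kappa|z-u|^p\le3\kappa/2$.
3. Suppose $|u-kS|\le1/4$ for some $1\le k\le N$. For each $j$ with $b_j\ne s_j^k$, exchange the targets of the $j$-th signal arrow and the $(k,j)$ code arrow. Before multiplication by $|c|^p$, their cost drops from $2\eta$ to at most $2\eta(4r_j)^{-p}\le\eta$. The total saving is at least $\eta J/4=\kappa/4$.

This proves (11).

**Step 3: bounded densities.** Let $d=2p$, $\epsilon=c_1$ and $\delta=(160p2^p)^{-1}$. Spread the mass at the origin uniformly over the southern hemisphere. Spread each signal atom of index $j$ uniformly over the ball of radius $\delta r_j$ around it. Spread every other atom uniformly over the ball of radius $\delta/H$ around it. These three groups have disjoint supports.

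Relative to the uniform spherical measure, the density is at most $2$ on the hemisphere. It is $\lesssim_p\epsilon$ on the signal balls, and $\lesssim_p\kappa H^{3d+1}$ on the other balls. For small $c_0,c_1$ and large $n$, the new measures lie in $\mathcal D_2$.

In the couplings of Step 2, common mass can still stay in place. Consider a moving piece of mass $m$ that comes from an arrow of length $\ell\ge1$. Its projected length was at most $\ell$. Spreading changes that length by at most $2\delta\ell$ if the piece touches a signal ball, and by at most $2\delta\ell/H$ otherwise. Its cost changes by at most $p2^p\delta\,m\ell^p$ and $p2^p\delta\,m\ell^p/H$, respectively. At most $2J$ pieces touch signal balls, each with $m\ell^p=\eta$. The total change is therefore at most
$$p2^p\delta\,(2\kappa+B/H)\le\kappa/32 .$$
So (11) persists with $B-7\kappa/32$ on the right.

In the direction used for (10), balls whose centers have distinct projections have disjoint projections. This includes the ball of radius $2$ at the origin. The monotone coupling therefore moves the same masses between these clusters as before. By the same estimate, (10) persists with $B-3\kappa/32$ on the right.

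For both classes, the two cases in (10) and (11) are now separated by at least $\kappa/8$.

**Step 4: choice of the code.** Let $\mu_0$ be the measure constructed with $b=0$, and let $\mathcal L_b=d\mu_b^{\otimes n}/d\mu_0^{\otimes n}$. These likelihood ratios depend only on the numbers of observations at the signal sites. Their joint law under $\mu_0^{\otimes n}$ thus does not depend on the code. Moreover,
$$\mathbb E_0\mathcal L_b^2=(1+2J\eta^2/\epsilon)^n\le e^{J/32}.$$
Draw the codewords independently and uniformly. Then
$$\mathbb E_{\rm code}\,\mathbb E_0\Big(\frac1N\sum_k\mathcal L_{s^k}-2^{-J}\sum_b\mathcal L_b\Big)^2\le\frac{e^{J/32}}N\le e^{-J/32}.$$
Fix a code for which the inner expectation obeys this bound. Compare two priors: $b=s^k$ with $k$ uniform, and $b$ uniform on $\{\pm1\}^J$. The resulting laws of the data are within $e^{-J/64}$ in total variation, since the second sample has the same law under both.

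Under the second prior, Hoeffding's inequality shows that the condition in (11) fails with probability at most $Ne^{-J/8}\le2e^{-J/16}$.

Given an estimator $\hat F$, test between the priors by comparing $\hat F$ with $B-5\kappa/32$. The two error probabilities sum to at least $1-e^{-J/64}$. Consequently,
$$2\max_b\mathbb P_b\big(|\hat F-F_*(\mu_b,\nu)|\ge\kappa/16\big)\ge1-e^{-J/64}-2e^{-J/16}\ge\tfrac12$$
for large $n$. The risk is therefore at least $\kappa/64$. This has order $\sqrt{\log n/n}$ for $\mathcal M_{2p}$, and order $(\log n)/\sqrt n$ for $\mathcal D_2\subset\mathcal D_M$. ∎

### A.5 Proof of Proposition 4

For almost every $O$, neither rotated measure has an atom at the pole. Let $Q_O$ and $Q_O'$ be the upper quantile functions of $\|\phi(Os)\|$ under $\mu$ and $\nu$. With $g_n$ as in Section A.2,
$$\Psi_n(Q_O)=\int_0^\infty g_n\big(\mu\{s:\|\phi(Os)\|^p>z\}\big)\,dz .$$
The function $g_n$ is increasing and concave. For each fixed $s$, the point $Os$ is uniform on the sphere, and the uniform measure has envelope $Q_d$ by Section A.4. Jensen's inequality gives
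$$\int\Psi_n(Q_O)\,dO\le\Psi_n(Q_d)<\infty,$$
and the same holds for $Q_O'$. For almost every $O$, apply (1) with the envelope $\max\{Q_O,Q_O'\}$, whose value of $\Psi_n$ is at most $\Psi_n(Q_O)+\Psi_n(Q_O')$. Integrating over $O$ completes the proof. ∎
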